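# Wasserstein Discriminant Iterations Can Approximate Every Continuous Map of the Grassmannian

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that WDA-eig, the self-consistent field algorithm for ratio trace Wasserstein Discriminant Analysis, is dynamically universal when its transport plans are computed exactly. Fix dimensions $1\le p<d$ and a regularization parameter $\lambda>0$. Every continuous self-map of the Grassmannian of $p$-planes in $\mathbb R^d$ is uniformly approximated by the update map of some finite dataset. On the same dataset, the objective approximates an independently chosen continuous function, up to an increasing affine rescaling. The data have a well-conditioned within-class matrix and a positive eigenvalue gap at every subspace. The gap may be small, and we do not bound the number of classes or samples. Two classes suffice if a set of subspaces of arbitrarily small measure is excluded. We also construct datasets on which the algorithm contracts globally to a near-minimizer of the objective it is meant to maximize, and six points in the plane on which it is chaotic for all small $\lambda$.

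## 1 Introduction

Wasserstein Discriminant Analysis (WDA) [9] seeks a projection under which the entropic transport costs between classes are large relative to those within classes. Liu, Cai, Chen and Li [11] gave a ratio trace formulation and the algorithm **WDA-eig**. This self-consistent field (SCF) iteration freezes the transport plans at the current subspace and moves to the dominant eigenspace of the resulting matrix pair. They proved linear convergence when an eigenvalue gap is large relative to two Lipschitz constants. Roh, Bai and Li [13] introduced and analyzed **WDA-nepv**, which solves a frozen trace ratio problem instead. They noted that it was unknown whether a maximizer of the ratio trace objective solves the eigenvalue problem underlying WDA-eig. For general SCF iterations, sufficient convergence conditions appear in [4] and optimal local rates in [2].

The analysis in [11] uses little about optimal transport beyond Lipschitz continuity, so one may hope for a much stronger theorem. Both matrices of WDA are gradients of concave functions, and both come from the same samples. Variational structure does constrain other SCF iterations. For example, under a uniform gap the Roothaan algorithm for the Hartree–Fock equations asymptotically either stabilizes or alternates between two states [5].

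In this paper, we prove that the structure of WDA imposes no constraint on the update map that survives uniform limits. It also imposes no such relation between the update map and the normalized objective. Universality theorems are known for other systems, such as potential wells [15] and learning in matrix games [1]. Those results embed the target dynamics in a larger space. Here $d$ and $p$ are fixed, and the target map is approximated on the state space of the algorithm itself.

We make three contributions. First, we prove joint universality of the update and the objective for both algorithms (Theorem 1), and a version with a prescribed number of classes that holds off a small set (Theorem 2). Second, we answer the question of [13] negatively: the only self-consistent subspace can be a near-minimizer of the objective (Theorem 3). Third, we give explicit chaotic datasets (Theorem 4). All results assume exact transport plans and no ridge term.

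**Notations.** $\mathbb S^d$ is the space of symmetric matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. We identify a subspace with its orthogonal projector and write
$$\mathbb G=\{P\in\mathbb S^d: P^2=P,\ \operatorname{tr}P=p\},\qquad P^\perp=I-P,\qquad 1\le p<d.$$
The spectral norm $\|P-Q\|$ equals the distance $\|\sin\Theta\|$ used in [11]. Integrals over $\mathbb G$ and $O(d)$ use invariant probability measures. A *field* is a continuous map $A:\mathbb G\to\mathbb S^d$, and $\|A\|_\infty=\max_P\|A(P)\|_F$. We write $\operatorname{sym}A=(A+A^T)/2$.

## 2 Methodology

We first recall the two algorithms and then describe the structure on which the construction rests.

### 2.1 Background

For compactly supported probability measures $\alpha,\beta$, let $\pi$ be the coupling that minimizes $\lambda\int|P(x-y)|^2d\pi+\mathrm{KL}(\pi\,|\,\alpha\otimes\beta)$. Set
$$C(\alpha,\beta)(P)=\int(x-y)(x-y)^T\,d\pi .$$
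A dataset consists of $N_c$ classes, represented by their empirical measures $\alpha_1,\dots,\alpha_{N_c}$. Its between-class and within-class fields are
$$C_b=\sum_{c<c'}C(\alpha_c,\alpha_{c'}),\qquad C_w=\sum_cC(\alpha_c,\alpha_c).$$
For $P=XX^T$ with $X^TX=I_p$, the ratio trace objective (divided by $p$) and the trace ratio objective are
$$J_{rt}(P)=\frac1p\operatorname{tr}\big[(X^TC_b(P)X)(X^TC_w(P)X)^{-1}\big],\qquad J_{tr}(P)=\frac{\langle C_b(P),P\rangle}{\langle C_w(P),P\rangle}.$$

WDA-eig iterates $P_{k+1}=\Phi(P_k)$, where $\Phi(P)$ projects onto the span of the eigenvectors for the $p$ largest eigenvalues of $(C_b(P),C_w(P))$. A subspace is *self-consistent* if $\Phi(P)=P$. A step of WDA-nepv returns a maximizer of $\langle C_b(P),Q\rangle/\langle C_w(P),Q\rangle$ over $Q\in\mathbb G$.

### 2.2 The Gradient Structure

Multiplying the data by $\sqrt{2\lambda}$ reduces the problem to $2\lambda=1$. We use this normalization here and in the proofs, except for that of Theorem 4. For $M\in\mathbb S^d$, define
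$$\mathcal F(\alpha,\beta;M)=\max_\pi\Big\{\int x^TMy\,d\pi-\mathrm{KL}(\pi\,|\,\alpha\otimes\beta)\Big\},\qquad K(\alpha,\beta)=\nabla_M\mathcal F=\int\operatorname{sym}(xy^T)\,d\pi ,$$
where $\pi$ ranges over couplings and the last integral uses the maximizer. At $M=P$, this maximizer is the plan of Section 2.1. With $S_\alpha=\int xx^Td\alpha$, we have
$$C(\alpha,\beta)=S_\alpha+S_\beta-2K(\alpha,\beta).$$
Put $H(\alpha,\beta)=K(\alpha,\alpha)+K(\beta,\beta)-2K(\alpha,\beta)$. Up to a constant factor, this is the gradient of the Sinkhorn divergence [8] with respect to the ground metric. Then
$$C_b-\frac{N_c-1}{2}\,C_w=\sum_{c<c'}H(\alpha_c,\alpha_{c'}).\tag{1}$$
Subtracting a multiple of $C_w(P)$ from $C_b(P)$ changes neither algorithm, even if the multiple depends on $P$.

We take most classes close to one reference measure and show that the right side of (1) can then approximate any gradient field, up to scaling and adding a multiple of $C_w$. To go beyond gradient fields, we perturb the reference measure and use a rapidly oscillating multiple of $C_w$.

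## 3 Analysis

This section states the general results. Their proofs follow the references.

### 3.1 Universality of the Update

**Definitions.** A dataset is *regular at $P$* if $C_w(P)$ is positive definite with condition number less than $3$, and the $p$th and $(p+1)$st eigenvalues of $(C_b(P),C_w(P))$ differ. It is *regular* if this holds at every $P\in\mathbb G$.

By smoothness and compactness, regular datasets satisfy the Lipschitz assumption A1 and the gap assumption A2 of [11]. They need not satisfy the inequality between these constants that [11] also requires.

**Theorem 1. (Universality)** *There is a radius $R=R(d,p)$ with the following property. Let $\lambda,\varepsilon>0$, and let $f:\mathbb G\to\mathbb G$ and $g:\mathbb G\to\mathbb R$ be continuous. Then there are a regular dataset in the ball of radius $R/\sqrt{2\lambda}$ and constants $a>0$, $b\in\mathbb R$ such that, for every $P\in\mathbb G$:*

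1. *$\|\Phi(P)-f(P)\|<\varepsilon$, and every output $Q$ of a WDA-nepv step from $P$ satisfies $\|Q-f(P)\|<\varepsilon$;*
2. *$|aJ(P)-b-g(P)|<\varepsilon$ for both $J=J_{rt}$ and $J=J_{tr}$.*

*Regularity and both conclusions persist under sufficiently small perturbations of the data points.*

The radius does not depend on $f$, $g$ or $\varepsilon$, but the number of classes does. We can fix that number by giving up the radius bound and a small set of subspaces. For a unit vector $v$, let $\mathbb G_{v,\delta}=\{P:|Pv|\ge\delta\}$. Its measure tends to $1$ as $\delta\to0$.

**Theorem 2. (Prescribed Number of Classes)** *Let $\lambda,\varepsilon,f,g$ be as in Theorem 1. For every $N_c\ge2$, unit vector $v$ and $\delta>0$, there is a dataset with exactly $N_c$ classes for which regularity and conclusions 1 and 2 hold at every $P\in\mathbb G_{v,\delta}$.*

### 3.2 Consequences for WDA-eig

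**Corollary 1.** *Fix $\lambda>0$ and $\varepsilon\in(0,1)$.*

*(a) Every regular dataset has a self-consistent subspace if and only if every continuous self-map of $\mathbb G$ has a fixed point. If $d=2p$, there is a regular dataset with $\|P_{k+1}-P_k\|>1-\varepsilon$ for all $k$ and all $P_0$.*

*(b) Let $Q_1,\dots,Q_r\in\mathbb G$ be distinct, with indices read modulo $r$. There is a two-class dataset for which $\|P_k-Q_k\|<\varepsilon$ for all $k\ge1$, for all $P_0$ outside a set of measure at most $\varepsilon$.*

*(c) For every $r$, there are a two-class dataset and disjoint closed sets $D_1,\dots,D_r\subset\mathbb G$ such that each sequence $(i_k)_{k\ge0}$ in $\{1,\dots,r\}$ is realized by an orbit with $P_k\in D_{i_k}$.*

In the example of part (a), the equation that WDA-eig tries to solve has no solution, so a different solver cannot help. The next theorem shows that fast convergence does not certify a good objective value either.

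**Theorem 3. (Convergence to a Near-Minimizer)** *For every $\lambda>0$, $\varepsilon\in(0,1)$ and $P_*\in\mathbb G$, there is a regular dataset on which $\Phi$ is $\varepsilon$-Lipschitz on all of $\mathbb G$. Its unique fixed point $P_\infty$ satisfies $\|P_\infty-P_*\|<\varepsilon$ and*
$$J(P_\infty)-\min_{\mathbb G}J\le\varepsilon\big(\max_{\mathbb G}J-\min_{\mathbb G}J\big)$$
*for both $J=J_{rt}$ and $J=J_{tr}$. Neither objective is constant.*

## 4 An Explicit Example

The constructions above give no bound on the size of the data. Chaos itself requires very few points. Identify $\mathbb R^2$ with $\mathbb C$, and parametrize lines by $\theta\in\mathbb R/\pi\mathbb Z$.

**Theorem 4. (Interlaced Polygons)** *Let $d=2$, $p=1$ and $k\ge3$. Take the two classes $\{z:z^k=1\}$ and $\{z:z^k=-1\}$. For all sufficiently small $\lambda>0$, the dataset is regular and*
$$\Phi(\theta)=-(k-1)\theta+O(\lambda)\pmod\pi$$
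*in the $C^1$ norm. For these $\lambda$, the map $\Phi$ is topologically conjugate to $\theta\mapsto-(k-1)\theta$, and only countably many initial lines have convergent orbits.*

For $p=1$, the two algorithms coincide. Thus, on two opposite equilateral triangles, both approximately double the distance between nearby initial lines at each step. The limiting map is a symmetric tensor power iteration, a method already known to have nonconvergent instances [10].

It is observed in [11] that a small $\lambda$ makes the Lipschitz constants small. Theorem 4 shows that this alone does not imply convergence, because the gap can vanish with $\lambda$ as well.

## 5 Conclusion

Up to uniform approximation, the update of WDA-eig and its normalized objective are arbitrary and independent of each other. The same holds for WDA-nepv. A global convergence theorem for these algorithms therefore needs a further hypothesis on the data, such as the quantitative gap condition of [11]. Smoothness, good conditioning and a uniformly positive gap do not suffice. We leave open the number of samples needed for a given accuracy, and whether two classes suffice on the whole Grassmannian.

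## Broader Impact

These are worst-case results, and they do not contradict the good empirical performance reported in [11, 13]. They suggest checking the objective value and the downstream accuracy in addition to the stopping criterion.

## References

[1] G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. In *COLT*, 2021.

[2] Z. Bai, R.-C. Li, and D. Lu. Optimal convergence rate of self-consistent field iteration for solving eigenvector-dependent nonlinear eigenvalue problems. arXiv:2009.09022.

[3] T. Bröcker and T. tom Dieck. *Representations of Compact Lie Groups*. Springer, 1985.

[4] Y. Cai, L.-H. Zhang, Z. Bai, and R.-C. Li. On an eigenvector-dependent nonlinear eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 39(3):1360–1382, 2018.

[5] E. Cancès and C. Le Bris. On the convergence of SCF algorithms for the Hartree–Fock equations. *ESAIM: M2AN*, 34(4):749–774, 2000.

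[6] G. Carlier, L. Chizat, and M. Laborde. Displacement smoothness of entropic optimal transport. arXiv:2210.00225.

[7] A. Chern, F. Knöppel, U. Pinkall, and P. Schröder. Inside fluids: Clebsch maps for visualization and processing. *ACM Trans. Graph.*, 36(4), 2017.

[8] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. In *AISTATS*, 2019.

[9] R. Flamary, M. Cuturi, N. Courty, and A. Rakotomamonjy. Wasserstein discriminant analysis. *Mach. Learn.*, 107(12):1923–1945, 2018.

[10] E. Kofidis and P. A. Regalia. On the best rank-1 approximation of higher-order supersymmetric tensors. *SIAM J. Matrix Anal. Appl.*, 23(3):863–884, 2002.

[11] H. Liu, Y. Cai, Y.-L. Chen, and P. Li. Ratio trace formulation of Wasserstein discriminant analysis. In *NeurIPS*, 2020.

[12] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60(3):383–396, 1954.

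[13] D. M. Roh, Z. Bai, and R.-C. Li. A bi-level nonlinear eigenvector algorithm for Wasserstein discriminant analysis. arXiv:2211.11891.

[14] M. Shub. Endomorphisms of compact differentiable manifolds. *Amer. J. Math.*, 91(1):175–199, 1969.

[15] T. Tao. On the universality of potential well dynamics. arXiv:1707.02389.

## 6 Proof of Theorem 1. (Universality)

**Definitions.** Let $\mathbb B$ be the closed ball of radius $R$, which will be fixed in Lemma 3. Let $\mathcal P$ be the set of probability measures on $\mathbb B$, with the weak topology. For a finite positive measure $m$ on $\mathcal P$, of mass $|m|$, set
$$H_m(\gamma)=\int H(\nu,\gamma)\,dm(\nu).$$

The tangent space $T_P\mathbb G$ consists of the $X\in\mathbb S^d$ with $PXP=P^\perp XP^\perp=0$. A field $A$ defines a one-form $\omega_A(X)=\langle A(P),X\rangle$ on $\mathbb G$. Let
$$\mathcal V=\{A:\ \omega_A=dF\text{ for some }F\in C^1(\mathbb G)\}.$$
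This is a closed linear space. It contains all the fields $K$, $C$ and $H$, all constant fields, and every field with $A(P)P=PA(P)$. Correcting only the tangential part of $A$ shows that
$$\operatorname{dist}(A,\mathcal V)\le\|\omega_A-dF\|_\infty\quad\text{for all }F\in C^1(\mathbb G).\tag{2}$$

The group $O(d)$ acts on $\mathcal V$ by $(U\cdot A)(P)=UA(U^TPU)U^T$. The invariant fields are the linear combinations of $P$ and $P^\perp$. If $\gamma$ is $O(d)$-invariant, then $U\cdot H(\nu,\gamma)=H(U_\#\nu,\gamma)$.

The proof uses seven lemmas. The first records standard regularity facts, proved by the implicit function method used in [6].

**Lemma 1.** *The function $\mathcal F$ is real analytic in $(\alpha,\beta,M)$ near $\mathcal P\times\mathcal P\times\mathbb S^d$, where $\alpha,\beta$ range over signed measures of mass one with the total variation norm. Its derivatives of each order are bounded uniformly for $\alpha,\beta\in\mathcal P$ and bounded $M$. The map $(\alpha,\beta)\mapsto K(\alpha,\beta)$ is continuous from $\mathcal P^2$ to $C^1(\mathbb G,\mathbb S^d)$.*

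*Proof.* The optimal plan is $e^{\varphi(x)+\psi(y)+x^TMy}\,\alpha\otimes\beta$, where
$$\varphi(x)=-\log\int e^{\psi(y)+x^TMy}d\beta(y),\qquad\psi(y)=-\log\int e^{\varphi(x)+x^TMy}d\alpha(x).\tag{3}$$
This system has a continuous solution on $\mathbb B$, unique up to $(\varphi+c,\psi-c)$ [6, Proposition 2.2]. By (3), the potentials are uniformly Lipschitz.

Regard (3) as an analytic fixed-point equation in $(C(\mathbb B)/\mathbb R)^2$, with the oscillation norm. Up to sign, the linearization of its right side consists of two Markov operators whose densities are uniformly bounded below. It is therefore a uniform strict contraction. The implicit function theorem gives analyticity and uniform derivative bounds for the potentials, and hence for
$$\mathcal F=\log\iint e^{\varphi+\psi+x^TMy}d\alpha\,d\beta-\int\varphi\,d\alpha-\int\psi\,d\beta .\tag{4}$$
This expression is stationary in $(\varphi,\psi)$, so the first variations of $\mathcal F$ in $\alpha$, $\beta$ and $M$ are $-\varphi$, $-\psi$ and $K$.

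Uniqueness and the Arzelà–Ascoli theorem show that $K$ is jointly continuous for the weak topology. The derivative bounds upgrade this to continuity in $C^1$. □

The second lemma turns measures on $\mathcal P$ into datasets.

**Lemma 2.** *For every $\gamma\in\mathcal P$ and every $m$, there are datasets in $\mathbb B$ and scalars $s>0$ such that*
$$\widetilde A=s\Big(C_b-\frac{N_c-1}2C_w\Big),\qquad\widetilde B=\frac{C_w}{N_c}\tag{5}$$
*are arbitrarily close in $C^1$ to $H_m(\gamma)$ and $C(\gamma,\gamma)$.*

*Proof.* Since $H(\gamma,\gamma)=0$, we may assume $m\ne0$. By Lemma 1 and weak approximation, we may also assume that $m=\frac{|m|}{L}\sum_{j=1}^L\delta_{\nu_j}$, where $\gamma$ and all the $\nu_j$ are empirical measures of the same size. Take as classes the $\nu_j$ and $N$ copies of $\gamma$. The right side of (1) is
$$N\sum_jH(\nu_j,\gamma)+\sum_{i<j}H(\nu_i,\nu_j).$$
Set $s=|m|/(NL)$ and let $N\to\infty$. □

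We next choose the reference measure.

**Lemma 3.** *There are $R=R(d,p)$ and an $O(d)$-invariant $\gamma\in\mathcal P$ such that $B:=C(\gamma,\gamma)=b_1P+b_2P^\perp$ with $0<b_2/3<b_1<b_2$, and the convex cone*
$$\mathcal C=\{H_m(\gamma)+cB:\ m\ge0,\ c\in\mathbb R\}$$
*contains every invariant field.*

*Proof.* Let $\sigma$ be uniform on the unit sphere. Choose a measurable map $\chi$ from the sphere to a finite subset of it, with $|\chi(y)-y|^2\le1/(4d)$, and put $\sigma'=\chi_\#\sigma$. Subscripts on these measures denote dilation. With $q=R^{-4}$, set
$$\gamma=(1-q)\sigma_{1/R}+q\sigma_R,\qquad\nu=(1-q)\sigma_{1/R}+q\sigma'_R .$$
All limits below are taken as $R\to\infty$.

Let $\alpha,\beta\in\{\gamma,\nu\}$, and let $\pi$ be their optimal plan at $P$. The product coupling has nonnegative value, so
$$\mathrm{KL}(\pi\,|\,\alpha\otimes\beta)\le\int x^TPy\,d\pi\le2R^{-2}.\tag{6}$$
By Pinsker's inequality, $\pi-\alpha\otimes\beta$ tends to zero in total variation. The inner sphere is centered, so pairs with both points on it contribute $o(R^{-2})$ to $K$. Pairs with one point on each sphere contribute $O(q)$. Let $\hat\pi$ be the remaining part of $\pi$, divided by $q$ and rescaled to the unit sphere. Each marginal of $\hat\pi$ is dominated by the corresponding measure $\sigma$ or $\sigma'$, and
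$$R^2K(\alpha,\beta)=\int\operatorname{sym}(xy^T)\,d\hat\pi+o(1)\tag{7}$$
uniformly in $P$. In addition, the reflection $y\mapsto(2P-I)y$ preserves $\gamma$ and the cost. Hence $P^\perp K(\alpha,\gamma)P^\perp=0$.

*The field $B$.* By invariance, $K(\gamma,\gamma)=\kappa P$. The optimal plan is not the product, because $x^TPy$ is not a sum $u(x)+u'(y)$ on the support. Thus (6) gives $\kappa>0$. From (7) and $2x^TPy\le|Px|^2+|Py|^2$, we get $R^2\kappa\le1/d+o(1)$. Since $R^2b_2\to4/d$ and $b_1=b_2-2\kappa$,
$$1>b_1/b_2\ge\tfrac12-o(1).\tag{8}$$

*The $P$ block of $H(\nu,\gamma)$.* Couple the inner spheres independently and the outer spheres by $(R\chi(y),Ry)$. This coupling has relative entropy $O(R^{-4}\log R)$. Therefore
$$R^2\langle P,K(\nu,\gamma)\rangle\ge R^2\mathcal F(\nu,\gamma;P)\ge\int\chi(y)^TPy\,d\sigma-o(1).$$
Bounding the two self terms by (7), we obtain
$$R^2\langle P,H(\nu,\gamma)\rangle\le\int|P(\chi(y)-y)|^2d\sigma+o(1)\le\frac1{4d}+o(1).\tag{9}$$

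*The $P^\perp$ block.* For the pair $(\nu,\nu)$, use the same competitor with the diagonal coupling on the outer sphere. It shows that every limit point of $\hat\pi$ satisfies $\int x^TPy\,d\hat\pi\ge\int|Px|^2d\sigma'$. On the other hand, the marginal bounds give
$$\int x^TPy\,d\hat\pi\le\tfrac12\int(|Px|^2+|Py|^2)\,d\hat\pi\le\int|Px|^2d\sigma'.$$
Almost every $P$ is injective on $\operatorname{supp}\sigma'\cup\{0\}$. For such $P$, equality forces the limit point to be the diagonal coupling of $\sigma'$. Thus
$$R^2\langle P^\perp,H(\nu,\gamma)\rangle=R^2\langle P^\perp,K(\nu,\nu)\rangle\to\int|P^\perp x|^2d\sigma'.\tag{10}$$

*The invariant fields.* The average $\int U\cdot H(\nu,\gamma)\,dU=h_1P+h_2P^\perp$ lies in $\mathcal C$. Integrating (9) and (10) over $P$, with dominated convergence, gives $R^2h_1\le1/(4d)+o(1)$ and $R^2h_2\to1/d$. By (8), we can fix $R$ so large that $b_1>b_2/3$ and $h_1<h_2b_1/b_2$. Subtracting $(h_2/b_2)B$ from the average then shows that $-P\in\mathcal C$. Also $H(\delta_0,\gamma)=\kappa P$, so $P\in\mathcal C$. Together with $\pm B$, these generate all invariant fields. □

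From now on, $R$, $\gamma$ and $B$ are fixed. The next lemma is the main step.

**Lemma 4.** *Let $W\in\mathcal V$ be smooth. If $\int\langle W,H(\nu,\gamma)\rangle\,dP=0$ for every $\nu\in\mathcal P$, then $W=0$.*

*Proof.* Put $n=p+1$ and consider
$$\nu_w=w_0\delta_0+\sum_{i=1}^nw_i\delta_{a_i},\qquad w_0=1-\sum_{i=1}^nw_i .$$
Let $F_s(a;M)$ and $F_c(a;M)$ be the Taylor coefficients of $w_1^2\cdots w_n^2$ in $\mathcal F(\nu_w,\nu_w;M)$ and $\mathcal F(\nu_w,\gamma;M)$. For $a_1,\dots,a_n\in\mathbb B$, the hypothesis and Lemma 1 give
$$\int\langle W(P),\nabla_MF_s(a;P)\rangle\,dP=2\int\langle W(P),\nabla_MF_c(a;P)\rangle\,dP.\tag{11}$$
We will extend this identity to large $a$ and make its left side concentrate at a single subspace.

*Step 1: the cross term.* Write $g_i(y)=e^{a_i^TMy}$. Normalize $\varphi(0)=0$ and put $u_i=e^{\varphi(a_i)}$. Equations (3) and (4) give
$$\frac1{u_i}=\int\frac{g_i\,d\gamma}{1+\sum_jw_j(u_jg_j-1)},\qquad\mathcal F=\int\log\Big(1+\sum_jw_j(u_jg_j-1)\Big)d\gamma-\sum_iw_i\log u_i ,$$
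where the indices run from $1$ to $n$. Solving recursively in powers of $w$ shows that $F_c$ is a polynomial in the reciprocals $1/\int g_i\,d\gamma$ and in finitely many integrals $\int\prod_jg_j^{k_j}d\gamma$. Hence $F_c$ is real analytic for all $a$ and $M$. Since $\gamma$ has compact support, for each fixed $a$,
$$\sup_{P}\|\nabla_MF_c(\sqrt T a;P)\|\le e^{O(\sqrt T)}\quad\text{as }T\to\infty.\tag{12}$$

*Step 2: the self term.* Put $k_{ij}=e^{a_i^TMa_j}$ for $i,j\ge1$, and $k_{0j}=k_{j0}=1$. The plan is $\pi_{ij}=w_iw_ju_iu_jk_{ij}$, where now
$$u_i\sum_{j=0}^nk_{ij}w_ju_j=1\quad(0\le i\le n),\qquad\mathcal F=-2\sum_{i=0}^nw_i\log u_i .$$
Treat the $k_{ij}$ with $1\le i\le j\le n$ as independent variables. At $w_1=\dots=w_n=0$, all $u_i$ equal $1$, and the Jacobian in $u$ is invertible and independent of $k$. All Taylor coefficients in $w$ are therefore polynomials in $k$. In particular, $F_s$ is entire in $a$, and (11) extends analytically to all $a\in(\mathbb R^d)^n$.

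The variable $k_{ii}$ enters the equations only through $w_ik_{ii}$. Thus, in each monomial of each $u_j$, the degree in $k_{ii}$ is at most the degree in $w_i$. The envelope identity
$$k_{ii}\,\partial\mathcal F/\partial k_{ii}=\pi_{ii}=w_i^2k_{ii}u_i^2\tag{13}$$
then shows that $F_s$ has degree at most one in each $k_{ii}$. Consequently, for some integer $L$,
$$F_s(a;M)=\sum_{E}c_E\,e^{\langle Z_E,M\rangle},\qquad Z_E=\sum_{i\le j}E_{ij}\operatorname{sym}(a_ia_j^T).\tag{14}$$
Here $E$ ranges over all integer arrays with $E_{ii}\in\{0,1\}$ and $0\le E_{ij}\le L$ for $i<j$. The constants $c_E$ do not depend on $a$ or $M$.

Let $E^0$ be the identity array, and write $Z=Z_{E^0}=\sum_ia_ia_i^T$. We claim that $c_{E^0}\ne0$. To compute this coefficient, set $k_{ij}=0$ for $1\le i<j$ in the formal power series. The marginal constraints and the product form of $\pi$ give
$$\pi_{0i}=w_i-\pi_{ii},\qquad\pi_{00}=1-2\sum_{i\ge1}w_i+\sum_{i\ge1}\pi_{ii},\qquad\pi_{ii}\pi_{00}=k_{ii}\pi_{0i}^2 .$$
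Put $y_i=k_{ii}w_i^2$ and $Y=\sum_iy_i$. Modulo $k_{11}^2,\dots,k_{nn}^2$, these equations become
$$\pi_{ii}=y_i/\pi_{00},\qquad\pi_{00}^2=\Big(1-2\sum_{i\ge1}w_i\Big)\pi_{00}+Y .$$
By (13), $c_{E^0}$ is the coefficient of $y_1\cdots y_n$ in $\pi_{11}$. Terms with an additional factor $w_i$ cannot contribute, so we may drop $\sum_iw_i$. Then
$$\frac1{\pi_{00}}=\frac{\sqrt{1+4Y}-1}{2Y}=\sum_{j\ge0}\frac{(-1)^j}{j+1}\binom{2j}jY^j ,$$
and hence
$$c_{E^0}=(-1)^{n-1}\frac{(n-1)!}{n}\binom{2n-2}{n-1}\ne0 .$$

*Step 3: making this term dominant.* Let $\mathcal O$ be the set of linearly independent tuples $a$ for which the $p$th eigenvalue of $Z$ exceeds the $(p+1)$st, and
$$\max_P\langle Z_E,P\rangle<\max_P\langle Z,P\rangle\quad\text{for all }E\ne E^0 .\tag{15}$$
This set is open and $O(d)$-invariant. We show that it is nonempty.

Since $n\le d$, there are linearly independent unit vectors $e_1,\dots,e_n$ with $e_i^Te_j<0$ for all $i\ne j$. Take $a_i=\delta^ie_i$. For small $\delta$, the two eigenvalues in question have orders $\delta^{2p}$ and $\delta^{2p+2}$, so they differ.

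If (15) fails along a sequence $\delta\to0$, we can pass to a subsequence with joint maximizers $(E,P_\delta)$ of $\langle Z_E,P\rangle$ such that $E\ne E^0$ is fixed and $P_\delta\to\bar P$. We prove by induction on $i\le p$ that
$$E_{ii}=1,\qquad\bar Pe_i=e_i,\qquad E_{ij}=0\ \text{ for }j>i .$$
Assuming this for smaller indices, we have
$$\langle Z_E,P_\delta\rangle\le\sum_{l<i}\delta^{2l}+\delta^{2i}\big(E_{ii}|P_\delta e_i|^2+O(\delta)\big).$$
The array $E^0$ and the span of $e_1,\dots,e_p$ attain at least $\sum_{l\le i}\delta^{2l}$. This forces $E_{ii}=1$ and $\bar Pe_i=e_i$. It follows that $e_i^TP_\delta e_j<0$ for $j>i$ and small $\delta$. Replacing a positive $E_{ij}$ by zero would increase the value, so $E_{ij}=0$. This completes the induction.

Finally, $e_1^T\bar Pe_n=e_1^Te_n\ne0$, so $P_\delta e_n\ne0$ for small $\delta$, and maximality gives $E_{nn}=1$. Thus $E=E^0$, a contradiction.

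*Step 4: localization.* Fix $P_0\in\mathbb G$. By invariance, there is $a\in\mathcal O$ for which $P_0$ is the dominant $p$-dimensional eigenspace of $Z$. It is the unique maximizer of $\langle Z,P\rangle$, with maximum $z_*>0$. Therefore
$$I_T:=\int e^{T\langle Z,P\rangle}dP=e^{Tz_*+o(T)},$$
and the probability measures $I_T^{-1}e^{T\langle Z,P\rangle}dP$ converge weakly to $\delta_{P_0}$.

Apply (11) to $\sqrt Ta$ and divide by $TI_T$. By (12), (14) and (15), only the term $E^0$ survives as $T\to\infty$. Hence $\langle W(P_0),Z\rangle=0$.

Write $Z=Z_1+vv^T$, where $Z_1$ is supported and positive definite on the range of $P_0$, and $0\ne v\in\ker P_0$. Multiply all the $a_i$ by a matrix that is close to $I$ and commutes with $P_0$. The tuple stays in $\mathcal O$ with the same dominant eigenspace, and $(Z_1,v)$ ranges over a full neighborhood. The polynomial $\langle W(P_0),Z_1\rangle+v^TW(P_0)v$ vanishes on this neighborhood. Both diagonal blocks of $W(P_0)$ are therefore zero.

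Since $P_0$ was arbitrary, $W$ is a tangent vector field on $\mathbb G$. The left side of (11) now equals $-\int F_s\operatorname{div}W\,dP$. Repeating the limit with the normalization $I_T$ gives $\operatorname{div}W(P_0)=0$ for every $P_0$. As $W\in\mathcal V$, we have $W=\operatorname{grad}F$ for some $F$. Hence
$$\int\|W\|_F^2\,dP=-\int F\operatorname{div}W\,dP=0.\qquad\square$$

Symmetry now converts this density statement into exact representations with positive weights.

**Lemma 5.** *The cone $\mathcal C$ is dense in $\mathcal V$. It contains every field in $\mathcal V$ whose entries are polynomials in the entries of $P$.*

*Proof.* We use the following consequences of the Peter–Weyl theorem [3, Chapter III]. The isotypic components $\mathcal V_\tau$ of the $O(d)$-action have dense algebraic sum in $\mathcal V$. This sum contains every field whose orbit spans a finite-dimensional space, and hence every polynomial field in $\mathcal V$. Since $\mathbb G$ is homogeneous, each $\mathcal V_\tau$ is finite-dimensional and consists of smooth fields. The $L^2$-orthogonal projection onto it has the form
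$$\Pi_\tau A=\int\xi_\tau(U)\,U\cdot A\,dU$$
with $\xi_\tau$ real and continuous.

Write $\pm\xi_\tau=(\|\xi_\tau\|_\infty\pm\xi_\tau)-\|\xi_\tau\|_\infty$. This expresses each of $\pm\Pi_\tau H(\nu,\gamma)$ as a field $H_m(\gamma)$ plus an invariant field. By Lemma 3, $\mathcal C$ contains the linear span of all the $\Pi_\tau H(\nu,\gamma)$. An element of $\mathcal V_\tau$ orthogonal to this span is orthogonal to every $H(\nu,\gamma)$, so it vanishes by Lemma 4. Thus $\mathcal V_\tau\subset\mathcal C$ for every $\tau$. □

To reach fields outside $\mathcal V$, we perturb the reference measure. For a finite positive measure $\alpha$ on $\mathbb B$ and small $t\ge0$, let
$$\gamma_t=\gamma+t(\alpha-|\alpha|\gamma)\in\mathcal P,\qquad C(\gamma_t,\gamma_t)=B+tB'_\alpha+O(t^2).$$
Then $B'_\alpha\in\mathcal V$. Let $\Gamma$ be the set of functions $G$ such that $dG=\omega_{B'_\alpha}$ for some $\alpha$.

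**Lemma 6.** *The $C^1$ closure of $\Gamma$ contains every finite sum of functions $P\mapsto\zeta(v^TPv)$, with $\zeta$ smooth and $v\in\mathbb R^d$.*

*Proof.* Let $\varphi_P$ be the symmetric potential for $(\gamma,\gamma)$ at $P$. By invariance, $\varphi_P(x)=\phi(|Px|)$, where
$$\phi(r)=-\log\int e^{r\,e^Ty+\varphi_P(y)}d\gamma(y)$$
for any unit vector $e$ in the range of $P$. The function $\phi$ does not depend on $P$. It is even, real analytic, strictly concave and Lipschitz on $\mathbb R$, so it is not a polynomial. Hence $\rho(r)=2r^2+4\phi(r)$ has infinitely many nonzero Taylor coefficients.

The field $C(\gamma_t,\gamma_t)$ is the gradient of $2\langle S_{\gamma_t},M\rangle-2\mathcal F(\gamma_t,\gamma_t;M)$. Taking the first variation shows that $\Gamma$ is the convex cone of functions
$$P\mapsto\int\rho(|Px|)\,d\alpha(x)+\text{constant}.$$
For $x\in\mathbb B$ and continuous $\xi$ of either sign, the function $\int\xi(U)\rho(|PUx|)\,dU$ belongs to $\Gamma$. Indeed, adding a constant to $\xi$ only adds a constant function of $P$. Approximate identities now show that the closure $\overline\Gamma$ contains $\pm\rho(|Px|)$, and that it is a linear space.

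Taking Taylor coefficients in the length of $x$, we find that $\overline\Gamma$ contains $(x^TPx)^k$ for all $x$ and infinitely many $k$. The identity
$$\Delta_x(x^TPx)^k=2k(2k+p-2)(x^TPx)^{k-1}$$
extends this to all $k$. Finally, polynomials approximate $\zeta$ in $C^1$ on compact intervals. □

The last lemma adapts Nash's method of successive oscillations [12] to one-forms $dF+h\,dG$. Such forms are the Clebsch representations of fluid mechanics; see [7] for related approximations.

**Lemma 7.** *For every field $D$, continuous function $g$ and $\eta>0$, there are a polynomial $h$ on $\mathbb G$ and a finite positive measure $\alpha$ on $\mathbb B$ such that*
$$\|h-g\|_\infty<\eta,\qquad\operatorname{dist}(D+hB'_\alpha,\mathcal V)<\eta .$$

*Proof.* By approximation, we may assume that $D$ and $g$ are smooth. Choose a basis of $\mathbb S^d$ of the form $v_jv_j^T$, and write $-D=\sum_jq_jv_jv_j^T$ with smooth functions $q_j$. Then $-\omega_D=\sum_jq_j\,d\ell_j$, where $\ell_j(P)=v_j^TPv_j$.

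Start from $h=g$ and $G=0$. For each $j$ in turn, replace the current pair by
$$h^+=h+2N^{-1/2}q_j\cos(N\ell_j),\qquad G^+=G+N^{-1/2}\sin(N\ell_j).$$
Direct differentiation gives
$$h^+dG^+-h\,dG=q_j\,d\ell_j+d\Big(\frac{h\sin(N\ell_j)}{\sqrt N}+\frac{q_j\sin(2N\ell_j)}{2N}\Big)+O(N^{-1/2}).$$
The error is uniform on $\mathbb G$, with a constant depending only on the current $h$, $G$ and on $q_j$. Choose $N$ large at each step. At the end, $\|h-g\|_\infty<\eta/2$, and $\omega_D+h\,dG$ is within $\eta/2$ of an exact form.

Now approximate $h$ uniformly by a polynomial. Then use Lemma 6 to approximate $G$ in $C^1$ by an element of $\Gamma$. The claim follows from (2). □

*Proof of Theorem 1.* Put $D(P)=f(P)-I$ and fix a small $\eta>0$. Take $h$ and $\alpha$ from Lemma 7, and write $B'=B'_\alpha$ and $B_t=C(\gamma_t,\gamma_t)$.

The field $hB$ is polynomial and commutes with $P$. By Lemma 5, there are $m_0$ and $c_0$ such that, exactly,
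$$H_{m_0}(\gamma)=(h+c_0)B .$$
Lemma 1 gives $H_{m_0}(\gamma_t)=(h+c_0)B+tH'+O(t^2)$, and $H'\in\mathcal V$ because $\mathcal V$ is closed. The field $D+(h+c_0)B'-H'$ is therefore at distance less than $\eta$ from $\mathcal V$. By the density statement of Lemma 5, there are $m_1$ and $c_1$ such that
$$H_{m_1}(\gamma)=D+(h+c_0)B'-H'+c_1B+\Delta_0,\qquad\|\Delta_0\|_\infty<\eta .$$
None of these choices depends on $t$. Adding the two expansions yields
$$H_{m_0+tm_1}(\gamma_t)=(h+c_0+tc_1)B_t+t(D+\Delta_0)+O(t^2).$$

Fix $t\in(0,\eta)$ sufficiently small. Then apply Lemma 2 to $\gamma_t$ and $m_0+tm_1$, with sufficiently high accuracy. We obtain a dataset whose fields (5) satisfy
$$\widetilde A=(h+c)\widetilde B+t(D+\Delta),\qquad\|\Delta\|_\infty<2\eta,\qquad\|\widetilde B-B\|_\infty<\eta ,\tag{16}$$
for a constant $c$. In the rest of the proof, implicit constants depend only on $d$ and $p$.

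*The update of WDA-eig.* For small $\eta$, the matrix $\widetilde B$ is positive definite with condition number below $3$. By (5) and (16), the pairs $(C_b,C_w)$ and $(D+\Delta,\widetilde B)$ have the same ordered eigenspaces.

For any $P,Q\in\mathbb G$, the pair $(Q-I,B(P))$ has the eigenvalue $0$ with eigenspace $Q$. Its other eigenvalues are at most $-1/b_2$. These pairs form a compact family, and the dominant eigenspace is continuous wherever there is a gap. Hence the dataset is regular for small $\eta$, and $\Phi\to f$ uniformly as $\eta\to0$.

*The update of WDA-nepv.* An output $Q$ maximizes $\langle D+\Delta,Q\rangle/\langle\widetilde B,Q\rangle$. Comparison with $f(P)$ gives $\langle D,Q\rangle\ge-O(\eta)$. Since $\langle D,Q\rangle=-\frac12\|Q-f(P)\|_F^2$, we get $\|Q-f(P)\|=O(\sqrt\eta)$.

*The objectives.* For both choices of $J$, equations (5) and (16) give
$$sN_c\Big(J-\frac{N_c-1}2\Big)-c=h+O(t)=g+O(\eta).$$

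Taking $\eta$ small proves both conclusions. By continuity, (16) persists under small changes of the data points, with a slightly different $\Delta$. □

## 7 Proof of Theorem 2. (Prescribed Number of Classes)

The argument after (16) is pointwise in $P$. It therefore suffices to prove Lemma 2 with $N_c$ fixed, with no radius bound, and with uniform approximation on $\mathbb G_{v,\delta}$ in place of $C^1$ approximation. We do this by placing translated copies far apart.

**Lemma 8.** *Let $\alpha_j,\beta_j$, $1\le j\le r$, be empirical measures. Let $\alpha^T$ and $\beta^T$ be the uniform mixtures of their translates by $jTv$. As $T\to\infty$,*
$$C(\alpha^T,\beta^T)\to\frac1r\sum_jC(\alpha_j,\beta_j)\quad\text{uniformly on }\mathbb G_{v,\delta}.$$

*Proof.* Let $\mu$ be the mass that the optimal plan sends between different blocks. Every block has mass $1/r$ in both marginals, so the flow between blocks is a circulation. Decompose it into cycles. If $\mu>0$, this gives a cycle $j_1,\dots,j_k$ with $k\ge2$, and points $x_i$ in source block $j_i$ and $y_i$ in target block $j_{i+1}$, such that $\pi(x_i,y_i)\ge c\mu$. Here $c>0$ depends only on the numbers of blocks and points.

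The potentials cancel around the cycle, so for large $T$,
$$\prod_i\frac{\pi(x_i,y_i)}{\pi(x_{i+1},y_i)}=\exp\Big(-\frac12\sum_i\big(|P(x_i-y_i)|^2-|P(x_{i+1}-y_i)|^2\big)\Big)\le e^{-k\delta^2T^2/4}.$$
The denominators are at most $1$. Hence $\mu\le c^{-1}e^{-\delta^2T^2/4}$, and transport between different blocks contributes $O(T^2\mu)\to0$ to $C$.

Each diagonal block of $\pi$, once normalized and translated back, has the exponential form of an optimal plan. It is thus the optimal plan between its own marginals. These marginals tend to $\alpha_j$ and $\beta_j$ uniformly on $\mathbb G_{v,\delta}$, so Lemma 1 completes the proof. □

*Proof of Theorem 2.* As in Lemma 2, reduce to $m=\frac{|m|}L\sum_j\delta_{\nu_j}$ and a reference measure $\tilde\gamma$, where $\tilde\gamma$ and the $\nu_j$ are empirical measures of the same size. Form the first class from the translated blocks $\nu_1,\dots,\nu_L$ and $N$ copies of $\tilde\gamma$. Form every other class from $L+N$ translated copies of $\tilde\gamma$. By (1) and Lemma 8, as $T\to\infty$,
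$$C_b-\frac{N_c-1}2C_w\to\frac{N_c-1}{L+N}\sum_jH(\nu_j,\tilde\gamma),\qquad\frac{C_w}{N_c}\to C(\tilde\gamma,\tilde\gamma)+O(L/N).$$
Choose $N$ large, set $s=|m|(L+N)/(L(N_c-1))$, and then choose $T$ large. □

## 8 Proof of Corollary 1. (Consequences for WDA-eig)

(a) On a regular dataset, $\Phi$ is continuous, which proves one direction. Conversely, if a continuous map $f$ has no fixed point, then $\min_P\|f(P)-P\|>0$. A sufficiently accurate approximation from Theorem 1 has no fixed point either. When $d=2p$, take $f(P)=P^\perp$, for which $\|f(P)-P\|=1$.

(b) Choose $v$ with $Q_iv\ne0$ for all $i$. Choose $\delta$ so that $\mathbb G_{v,\delta}$ contains every $Q_i$ in its interior and has measure above $1-\varepsilon/2$. Take $\varrho<\varepsilon$ so that the closed balls of radius $2\varrho$ about the $Q_i$ are disjoint, lie in $\mathbb G_{v,\delta}$, and have total measure below $\varepsilon/2$.

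Since $\mathbb G$ is path connected, there is a continuous $f$ that equals $Q_{i+1}$ within distance $\varrho$ of $Q_i$ and equals $Q_1$ outside the larger balls. Apply Theorem 2 with $N_c=2$ and accuracy $\varrho$. Every $P_0\in\mathbb G_{v,\delta}$ outside the larger balls has the required orbit.

(c) Take a closed coordinate ball $D$ in the interior of some $\mathbb G_{v,\delta}$, and disjoint closed balls $D_1,\dots,D_r$ in the interior of $D$. Map each $D_i$ affinely onto $D$, and extend to a continuous $f:\mathbb G\to D$ by Tietze's theorem. By Brouwer's theorem, every continuous $\Phi$ sufficiently close to $f$ on $D$ satisfies $\Phi(D_i)\supset\bigcup_jD_j$ for each $i$. Theorem 2 supplies such a $\Phi$ with two classes. Every finite itinerary is then realized, and compactness gives the infinite ones. □

## 9 Proof of Theorem 3. (Convergence to a Near-Minimizer)

Let $g(P)=-\langle P,P_*\rangle$, whose unique minimizer is $P_*$. For $t>0$, the field $gB+t(P_*-I)$ is polynomial and lies in $\mathcal V$. By Lemma 5, there are $m$ and $c$ such that
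$$H_m(\gamma)=(g+c)B+t(P_*-I).$$
At every $P$, the pair $(H_m(\gamma),B)$ has a positive gap and dominant eigenspace exactly $P_*$.

The dominant eigenspace is a smooth function of a definite pair with a gap. For fixed $t$, Lemma 2 therefore gives regular datasets whose update maps converge in $C^1$ to the constant map $P_*$. Their Lipschitz constants tend to zero, and their unique fixed points tend to $P_*$.

For sufficiently accurate datasets, both objectives equal $g+O(t)$ after an increasing affine rescaling, as in the proof of Theorem 1. Since $g$ is not constant, the result follows by first taking $t$ small and then taking the approximation sufficiently accurate. □

## 10 Proof of Theorem 4. (Interlaced Polygons)

Here we do not rescale the data, so the plans are evaluated at $M=2\lambda P$. Let $\alpha,\beta$ be the two classes and put $\sigma=\alpha-\beta$. Then
$$\int z^j\,d\sigma=0\quad(|j|<k),\qquad\int z^k\,d\sigma=2.\tag{17}$$
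In particular, the classes have the same moments of every order below $k$.

Consider first the Taylor expansion of $\mathcal F$ at $M=0$ for arbitrary marginals. Solve (3) recursively modulo constants, with $\varphi(0)=\psi(0)=0$, and substitute in (4). The term of degree $j$ in $M$ is a universal polynomial in the moments of the two marginals. Dilating either marginal has the same effect as scaling $M$. Hence, in each monomial, the orders of the moments of each marginal sum to $j$.

Now form
$$\mathcal S(M)=\mathcal F(\alpha,\alpha;M)+\mathcal F(\beta,\beta;M)-\mathcal F(\alpha,\beta;M)-\mathcal F(\beta,\alpha;M).$$
A monomial cancels whenever one of the marginals enters it only through moments of order below $k$. Up to degree $k$, only the term that is bilinear in the two $k$th moments remains.

To identify that term, take the marginals $(1-w)\delta_0+w\delta_x$ and $(1-w')\delta_0+w'\delta_y$. To leading order, their plan gives mass $ww'e^{x^TMy}$ to $(x,y)$. This mass is the derivative of $\mathcal F$ with respect to $x^TMy$. The coefficient of $ww'$ in $\mathcal F$ is therefore $e^{x^TMy}-1$. It follows that
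$$\mathcal S(M)=\frac1{k!}\iint(x^TMy)^k\,d\sigma(x)\,d\sigma(y)+O(\|M\|^{k+1}),$$
with an analytic remainder.

Let $u=(\cos\theta,\sin\theta)^T$. By (1),
$$C_b-\tfrac12C_w=\nabla\mathcal S(2\lambda uu^T)=\frac{(2\lambda)^{k-1}}{(k-1)!}\big(\zeta\zeta^T+O(\lambda)\big),\qquad\zeta=\int(u^Tx)^{k-1}x\,d\sigma(x).$$
Also $C_w=2I+O(\lambda)$. Both errors are controlled in $C^1$ with respect to $\theta$.

In complex notation, with $x=e^{i\vartheta}$, the integrand defining $\zeta$ is $\cos^{k-1}(\vartheta-\theta)e^{i\vartheta}$. Its frequencies in $\vartheta$ lie between $2-k$ and $k$. By (17), only the frequency $k$ contributes, and
$$\zeta=2^{2-k}e^{-i(k-1)\theta}.$$
This vector has constant nonzero length. Regularity and the $C^1$ expansion of $\Phi$ follow by perturbation of a simple eigenvalue.

For small $\lambda$, the map $\Phi$ is thus an expanding circle map of degree $-(k-1)$. Every smooth expanding circle map is topologically conjugate to the linear map of the same degree [14]. A convergent orbit must tend to a fixed point. All fixed points are repelling, so the orbit must reach one in finitely many steps. There are $k$ fixed points, and each point has $k-1$ preimages. Hence only countably many orbits converge. □
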